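# A Phase Transition at Momentum One Half in the Linear Speedup of Nesterov FedAvg

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Nesterov FedAvg algorithm of Qu, Lin, Li, Zhou and Zhou, the server averages the models, but each device keeps its own previous iterate. The known guarantees send the momentum $\beta$ to zero and match those of plain FedAvg. We ask what the unaveraged iterate does when $\beta$ is held fixed, and answer with matching upper and lower bounds for strongly convex problems with heterogeneous data. With $E$ local steps per round, the worst-case error can be driven to zero if and only if $\beta+\dots+\beta^{E-1}\le1$. With $N$ devices, $T$ local steps in total and Lipschitz Hessians, the number of rounds needed for linear speedup is $\Theta(\sqrt{NT})$ for $\beta<1/2$, $\Theta((NT)^{1/4})$ for $\beta=1/2$, and $\Theta(T)$ for $\beta>1/2$. Thus exactly one momentum value improves the order of FedAvg's communication cost. Without Lipschitz Hessians, that same value requires $\Theta(T/\log(2T/N))$ rounds.

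## 1 Introduction

Federated Averaging (FedAvg) trains a model on $N$ devices by alternating $E$ local stochastic gradient steps with an average at a server (McMahan et al., 2017). On strongly convex problems it has *linear speedup* if its error after $T$ local steps is $O(1/NT)$. With heterogeneous data, $R=T/E=O(\sqrt{NT})$ communication rounds suffice (Khaled et al., 2020; Koloskova et al., 2020).

Qu et al. (2023) obtained the same guarantee for Nesterov FedAvg, which uses Nesterov's method for the local steps. They regard the equal rates as expected, since momentum does not improve the statistical error of SGD. Two features of their work suggest a closer look:

1) **Vanishing momentum:** their theorems take $\beta\to0$, whereas their experiments fix $\beta=0.1$;

2) **Partial averaging of the state:** Nesterov's method has two sequences, and their server averages only one. The jump made by a local model at a communication therefore enters the next momentum term.

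What does this feedback do at a fixed $\beta$? Can it change the number of rounds needed for linear speedup? We show that it reflects each device through the average. Depending on its strength, the reflection reduces client drift by a constant factor, cancels it to first order, or makes the algorithm diverge.

| Strongly convex objectives | $0\le\beta<1/2$ | $\beta=1/2$ | $1/2<\beta<1$ |
|---|---|---|---|
| Smooth | $\Theta(\sqrt{NT})$ | $\Theta(T/\log(2T/N))$ | $\Theta(T)$ |
| Smooth, Lipschitz Hessians | $\Theta(\sqrt{NT})$ | $\Theta((NT)^{1/4})$ | $\Theta(T)$ |

*Table 1: Rounds necessary and sufficient for linear speedup of Nesterov FedAvg with full participation. The momentum and problem constants are fixed, $N\to\infty$ and $N\le T$. FedAvg is the case $\beta=0$.*

### 1.1 Our Contributions

First, we prove convergence with constant momentum whenever $\beta+\dots+\beta^{E-1}\le1$, without assuming bounded gradients. With Lipschitz Hessians, the usual $1/R^2$ drift term carries a factor $(1-2\beta)^2$. At $\beta=1/2$ the error is therefore $O(1/NT+1/R^4)$ for $N\le T$, with messages of the same size as in FedAvg.

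Second, we show that our rates are tight in $N$, $E$, $R$ and $\beta$. The lower bounds allow an arbitrary step size in $[0,1/L]$ in every round, where $L$ is the smoothness constant. They separate Nesterov FedAvg from optimally tuned FedAvg. They also show that averaging both sequences removes the gain.

Third, we show that the stability condition is exact. When it fails, the usual decaying step sizes can give exponential divergence even on identical devices, and no schedule removes the worst-case error.

### 1.2 Connections with Momentum and Drift Correction

Yu et al. (2019) and Yang et al. (2022) analyze constant local momentum when the whole state is averaged. Yuan and Ma (2020) accelerate local updates for homogeneous data. Momentum built from aggregated updates is studied by Cheng et al. (2024) and Khaled et al. (2025), and its stability by Sharma et al. (2026). None of these methods feeds a device's deviation from the average back into its momentum.

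For FedAvg, Woodworth et al. (2020a,b) and Glasgow et al. (2022) prove lower bounds, and Wang (2026) finds the exact worst-case bias on quadratics. Patel et al. (2025) obtain better rates when the Hessians are Lipschitz and similar across devices. We need no similarity. Mangold et al. (2025) compute the first-order bias of FedAvg and cancel it by extrapolating between two runs.

The closest mechanism is FedInit (Sun et al., 2023), which deliberately starts each device on the opposite side of the average from its last model. Its convergence theorem, also presented by Sun and Tao (2026), allows a reflection coefficient of at most $\sqrt2/12$. FedSplit (Pathak and Wainwright, 2020) combines full reflections with proximal solves. Reflection as a design idea is thus known. We find it inside Nesterov FedAvg and determine its effect on stability and communication.

Our results characterize this particular algorithm. Minibatch SGD and control-variate methods such as SCAFFOLD (Karimireddy et al., 2020) have no heterogeneity bias and need fewer rounds at high accuracy.

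## 2 Setup

We minimize $F(w)=\sum_{k=1}^Np_kF_k(w)$, where $p_k>0$ and $\sum_kp_k=1$. Let $w^*$ be the minimizer and $\nu_{\max}=N\max_kp_k$. A bar denotes a $p$-weighted average over devices.

### 2.1 The Nesterov FedAvg Algorithm

Fix $\beta\in[0,1)$ and start from $v_0^k=w_0^k=w_{\rm init}$. With full participation, the updates of Qu et al. (2023, Section 4.1) are

$$
v_{t+1}^k=w_t^k-\alpha_tg_t^k,\qquad
w_{t+1}^k=\begin{cases}v_{t+1}^k+\beta(v_{t+1}^k-v_t^k),&E\nmid t+1,\\ \bar v_{t+1}+\beta(\bar v_{t+1}-\bar v_t),&E\mid t+1,\end{cases}\tag{1}
$$

where $g_t^k=\nabla F_k(w_t^k)+\xi_t^k$. Round $r$ consists of the steps $rE\le t<(r+1)E$. The output is $\bar w_T$, with $T=RE$. A *schedule* is a deterministic choice of $\alpha_t\in[0,1/L]$ that is constant within each round.

The central quantity is the *reflection coefficient*

$$\theta=\beta+\beta^2+\dots+\beta^{E-1}.$$

Note that $\theta\le1$ if and only if $2\beta-1\le\beta^E$.

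### 2.2 Assumptions

**Assumption 1 (Smoothness and strong convexity).** Each $F_k$ is $L$-smooth and $\mu$-strongly convex. Let $\kappa=L/\mu$.

**Assumption 2 (Noise).** Given the past, $\xi_t^1,\dots,\xi_t^N$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_t^k\|^4\le\sigma^4$.

**Assumption 3 (Scale).** $\sum_kp_k\|\nabla F_k(w^*)\|^2\le\zeta^2$ and $\|w_{\rm init}-w^*\|\le D$.

**Assumption 4 (Lipschitz Hessians).** Each $\nabla^2F_k$ is $Q$-Lipschitz.

Assumption 4 is used only where stated. The symbols $O$, $\lesssim$, $c$ and $C$ involve constants that depend only on an upper bound for $1/(1-\beta)$. The symbol $O_*$ also hides a polynomial in $\kappa,\zeta/\mu,\sigma/\mu,D$ and, under Assumption 4, $Q/\mu$. We bound $\mathbb E\|\bar w_T-w^*\|^2$. The expected optimality gap lies between $\mu/2$ and $L/2$ times this quantity.

## 3 Linear Speedup Analysis with Constant Momentum

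In this section, round $r$ uses the step size

$$\alpha_t=\frac{16}{(1-\beta)\mu E(r+\gamma)},\qquad\gamma=\Gamma\kappa^3,$$

where $\Gamma$ is a fixed, sufficiently large constant. The proofs are in Appendix B.

### 3.1 Strongly Convex and Smooth Objectives

**Theorem 1.** *If $\theta\le1$, then under Assumptions 1 to 3,*

$$\mathbb E\|\bar w_T-w^*\|^2=O\Big(\frac{\nu_{\max}\sigma^2}{\mu^2NT}\Big)+O_*\Big(\frac1{R^2}+\frac1{T(1+(1-\theta)R)}\Big).$$

**Proof sketch.** Let $d_r$ collect the deviations $v^k-\bar v$ at the $r$-th communication. Apart from gradient terms, $d_{r+1}=-\theta d_r$. When $\theta$ is close to one, averaging no longer contracts the deviations, so the usual consensus bounds are unavailable. However, in two consecutive rounds a device evaluates gradients on opposite sides of the average. Strong convexity then contracts $d_r$, wherever the average lies.

**Linear speedup.** For fixed $\beta<1/2$ we have $1-\theta\ge1-2\beta$, so the last term is $O_*(1/R^2)$ with a $\beta$-dependent constant. This extends the $O(\sqrt{NT})$ guarantee of Qu et al. to constant momentum.

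### 3.2 Objectives with Lipschitz Hessians

**Theorem 2.** *If $\theta\le1$, then under Assumptions 1 to 4,*

$$\mathbb E\|\bar w_T-w^*\|^2=O\Big(\frac{\nu_{\max}\sigma^2}{\mu^2NT}+\frac{(1-2\beta)^2\kappa^2\zeta^2}{\mu^2R^2}\Big)+O_*\Big(\frac1{R^4}+\frac1{T^2}\Big).$$

**Proof sketch.** To first order, the bias is linear in the devices' deviations averaged over a round. Momentum quickly moves the deviations to $-\theta d_r$, and the local gradients then carry them to $d_{r+1}\approx d_r$. At $\beta=1/2$ this path is nearly symmetric about zero. Lemma 2 turns this observation into an exact identity.

**Communication complexity.** At $\beta=1/2$ and $N\le T$, linear speedup holds with $R=O((NT)^{1/4})$. Equivalently, $E$ may be of order $T^{3/4}/N^{1/4}$, compared with $\sqrt{T/N}$ in Qu et al.

## 4 Matching Lower Bounds

Take $N$ even, $p_k=1/N$, $\mu=\sigma=\zeta=D=Q=1$, and any fixed $L\ge12/(1-\beta)^2$. Define

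$$\mathcal E_1=\inf_{\text{schedules}}\ \sup_{\text{problems}}\ \mathbb E\|\bar w_T-w^*\|^2,$$

where the problems satisfy Assumptions 1 to 3. Define $\mathcal E_2$ in the same way with Assumption 4 added. The proofs for this section and the next are in Appendix C.

**Theorem 3.** *If $\theta\le1$ and $N\le T$, then, with constants depending only on $L$,*

$$\mathcal E_1=\Theta\Big(\frac1{NT}+\frac1{R^2}+\frac1{T(1+(1-\theta)R)}\Big),\qquad
\mathcal E_2=\Theta\Big(\frac1{NT}+\frac{(1-2\beta)^2}{R^2}+\frac1{R^4}\Big).$$

**Communication complexity.** This gives the first two columns of Table 1. The smooth case at $\beta=1/2$ needs a short calculation. There $1-\theta=2^{1-E}$, so linear speedup as $N\to\infty$ requires $E2^E=O(T/N)$. This condition also gives $R=\Omega(\sqrt{NT})$, so the largest usable $E$ has order $\log(2T/N)$. The loss occurs because reflection preserves each device's accumulated noise, and a jump in curvature converts that noise into bias.

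The improvement in Theorem 2 depends on leaving $v$ unaveraged.

**Proposition 1.** *Suppose that every communication also replaces each $v^k$ by $\bar v$. Then $\mathcal E_2\gtrsim1/(NT)+1/R^2$ for every $\beta\in[0,1)$ and $N\le T$.*

## 5 Divergence Above the Threshold

**Theorem 4.** *Let $\theta>1$, in the setting of Section 4.*

*(a) For all $N$ and $R$, we have $\mathcal E_1\ge\mathcal E_2\ge c_\beta/(\log E)^4$, where $c_\beta>0$ depends only on $\beta$.*

*(b) There is a problem with identical devices, satisfying Assumptions 1 to 4, with the following property. For every positive schedule with $\alpha_t\to0$ and $\log(1/\alpha_t)=o(t)$, the error $\mathbb E\|\bar w_{RE}-w^*\|^2$ grows at least exponentially in $R$.*

**Choice of $\beta$ and $E$.** Every $\beta<1$ is stable for $E\le2$. The largest stable momentum is $(\sqrt5-1)/2$ for $E=3$, about $0.544$ for $E=4$, and tends to $1/2$. The common choice $\beta=0.9$ already fails with three local steps.

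For fixed $\beta>1/2$, part (a) shows that linear speedup requires $E\le\log(2\beta-1)/\log\beta$. Since $E=1$ suffices by Theorem 1, this gives the last column of Table 1.

## 6 Concluding Remarks

Local momentum leaves the statistical rate of FedAvg unchanged, but in the form (1) it decides how much communication is needed to reach that rate. The form matters: an implementation that stores a separate gradient buffer does not feed the averaging jump into its momentum.

We have not optimized the dependence on $\kappa$. The lower bounds concern the last iterate and step sizes that are constant within rounds. Sharp rates under partial participation, and the removal of the logarithm in Theorem 4(a), remain open.

## Appendix A: Additional Notation and Technical Lemmas

Translate so that $w^*=0$. We stack the devices' vectors in the space with inner product $\langle y,z\rangle=\sum_kp_k\langle y^k,z^k\rangle$, and identify a single vector $x$ with $(x,\dots,x)$. Then $\Pi y=y-\bar y$ is an orthogonal projection. The map $G(w)=(\nabla F_k(w^k))_k$ is $\mu$-strongly monotone and $L$-Lipschitz. The vector $G(0)$ has average zero and norm at most $\zeta$. Write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$.

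Within round $r$ we index the steps by $j=0,\dots,E-1$ and set

$$\eta=\frac{\alpha}{1-\beta},\quad h=h_r=\eta E,\quad\rho=\frac\beta{1-\beta},\quad a_j=\rho(1-\beta^j),\quad b_j=1-\beta^{E-j}.$$

Then $1-\beta\le b_j\le1$ and $0\le\theta-a_j\lesssim\theta\beta^j$. For $j\ge1$ we also have $a_j\ge(1-\beta)\theta$. The state at the start of the round is

$$u_r=\bar w_{rE}-\bar v_{rE},\qquad x_r=\bar w_{rE}+\rho u_r,\qquad d_r=\Pi v_{rE}.$$

The shifted iterate $x_r$ is a standard device in momentum analyses, also used by Yu et al. (2019) and Qu et al. (2023).

**Lemma 1 (One round).** *For $0\le j<E$,*

$$w_j=x_r-\rho\beta^ju_r-a_jd_r-\eta\sum_{i<j}(1-\beta^{j-i+1})g_i,\tag{2}$$

$$x_{r+1}=x_r-\eta\sum_j\bar g_j,\qquad u_{r+1}=\beta^Eu_r-\alpha\sum_j\beta^{E-j}\bar g_j,\tag{3}$$

$$d_{r+1}=-\theta d_r-\eta\sum_jb_j\Pi g_j.\tag{4}$$

*Proof.* At the start of the round, $w-v=u_r-d_r$. Before the next averaging,

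$$v_{j+1}-v_j=w_j-v_j-\alpha g_j,\qquad w_{j+1}-v_{j+1}=\beta(v_{j+1}-v_j).$$

Hence $w_j-v_j=\beta^j(u_r-d_r)-\alpha\sum_{i<j}\beta^{j-i}g_i$. Summing the increments of $v$ gives the formulas, since averaging changes neither $v$ nor $\bar w$. ∎

**Lemma 2 (Average deviation).** *There are $m\in[0,1]$ and $\tau_j\in[-1,1]$, depending only on $\beta$ and $E$, such that*

$$\eta\sum_j\Pi w_j=hm(d_{r+1}-d_r)-h\eta\sum_j\tau_j\Pi g_j,\qquad \tau:=\frac1E\sum_j\tau_j=\frac12-\beta+O\Big(\frac1E\Big).$$

*Proof.* Set

$$m=\frac{\sum_ja_j}{E(1+\theta)},\qquad\tau_i=\frac1E\sum_{j>i}(1-\beta^{j-i+1})-mb_i.$$

Project (2), sum over $j$, and substitute $-(1+\theta)d_r=d_{r+1}-d_r+\eta\sum_ib_i\Pi g_i$ from (4). This proves the identity.

We have $E^{-1}\sum_ja_j=\rho+O(1/E)$ and $1+\theta=(1-\beta)^{-1}+O(1/E)$, so $m=\beta+O(1/E)$. The first term of $\tau_i$ averages to $1/2+O(1/E)$, and $b_i$ averages to $1+O(1/E)$. ∎

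**Lemma 3.** *If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2$.*

*Proof.* This standard bound follows by expanding $(\|X\|^2+2\langle X,Y\rangle+\|Y\|^2)^2$. The term linear in $Y$ has mean zero. The rest is at most $\|X\|^4+8\|X\|^2\|Y\|^2+3\|Y\|^4$, and Cauchy–Schwarz finishes the proof. ∎

## Appendix B: Proofs of the Convergence Results

Rescale the objectives so that $\mu=1$ and $L=\kappa$. Put $c_0=(1-\beta)^2/2$. Then

$$h_r=\frac8{c_0(r+\gamma)},\qquad h_{r+1}\ge\Big(1-\frac{c_0h_r}8\Big)h_r,$$

and $h_0L^3=8/(c_0\Gamma)$ can be made as small as needed. Define $s_r=1-\theta+h_r\le2$, $\hat\sigma^2=\sigma^2\sum_kp_k^2\le\nu_{\max}\sigma^2/N$, and

$$e_r=L\zeta h_r+\frac{L\sigma h_r}{\sqrt{Es_r}}+\frac{\hat\sigma}L\sqrt{\frac{h_r}E}+D\frac{h_r}{h_0}.$$

This sequence satisfies $(1-c_0h_r/8)e_r\le e_{r+1}\le e_r$. We omit the index $r$ when it is clear.

**Lemma 4 (Stability).** *Under Assumptions 1 to 3, if $\theta\le1$, then in every round*

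$$\|u_r\|_4\lesssim e_r/L,\qquad\|d_r\|_4\lesssim e_r,\qquad\|x_r\|_4+\max_j\|w_j\|_4\lesssim Le_r.$$

We first derive the theorems and then prove the lemma.

### B.1 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Since $\bar w_T=x_R-\rho u_R$, Lemma 4 gives $\|\bar w_T\|_2\lesssim Le_R$. Now use $h_R\lesssim1/R$, $h_R/h_0\le\gamma/R$, and the fact that $h^2/(1-\theta+h)$ increases with $h$. ∎

*Proof of Theorem 2.* Here $O(\cdot)$ bounds the norm $\|\cdot\|_2$. Define

$$f_r=L^2he+\frac{\hat\sigma h}{\sqrt E},\qquad\varepsilon_r=|\tau|L\zeta h+L^3he+QL^2e^2+\hat\sigma\sqrt{\frac hE}.$$

Each of these sequences retains at least a fraction $1-c_0h/4$ of its value from one round to the next. Also $Lf\le\varepsilon$, because $L^2h\le1$.

As $G(0)$ has average zero, Lemma 4 gives $\bar g_j=\bar\xi_j+O(L^2e)$. Thus any sum of the $\eta\bar g_j$ with fixed coefficients in $[-1,1]$ is $O(f)$. Induction in (3), using $f_{r+1}\ge\frac{1+\beta}2f_r$, gives $u_r=O(f_r)$. Then (2) gives $\bar w_j=x_r+O(f)$.

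Let $H_k=\nabla^2F_k(0)$, $H=\sum_kp_kH_k$ and $Ay=\sum_kp_kH_ky^k$, so that $\|A\|\le L$. The averaged Taylor remainder is at most $Q\|w_j\|^2/2$, so Lemma 4 yields

$$\bar g_j=H\bar w_j+A\Pi w_j+\bar\xi_j+O(QL^2e^2).$$

To apply Lemma 2, note that

$$A\Pi g_j=AG(0)+\sum_kp_k(H_k-H)\xi_j^k+O(L^3e).$$

The noise terms are orthogonal across devices and steps. Therefore

$$\eta\sum_j\tau_jA\Pi g_j=O\big(|\tau|L\zeta h+L\hat\sigma h/\sqrt E+L^3he\big)=O(\varepsilon).$$

Substituting into (3) gives

$$x_{r+1}=(I-hH)x_r-hmA(d_{r+1}-d_r)-\eta\sum_j\bar\xi_j+O(h\varepsilon).$$

Set $z_r=x_r+h_rmAd_r$. Since $h_r-h_{r+1}\le h^2$, this change of variables leaves only terms of size $O(h^2L^2e)$. Hence

$$z_{r+1}=(I-hH)z_r-\eta\sum_j\bar\xi_j+O(h\varepsilon).$$

The noise sum is orthogonal to $(I-hH)z_r$ and has second moment at most $h\varepsilon^2$. If $\|z_r\|_2\le C'\varepsilon_r$ for a large constant $C'$, then

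$$\|z_{r+1}\|_2\le(1-h)C'\varepsilon_r+Ch\varepsilon_r\le C'\varepsilon_{r+1}.$$

The induction starts because $\|z_0\|\le D\lesssim L^3h_0e_0$. It follows that $\|\bar w_T\|_2\lesssim\varepsilon_R$. Finally, $s_R\ge h_R$ gives $e_R=O_*(1/R+1/\sqrt T)$, and Lemma 2 gives $|\tau|h_R\lesssim|1-2\beta|/R+1/T$. ∎

### B.2 Deferred Proof of the Key Lemma

*Proof of Lemma 4.* Here $O(\cdot)$ bounds $\|\cdot\|_4$. We prove by induction that

$$\|u_r\|_4\le C_1e_r/L,\qquad\|d_r\|_4\le C_2e_r,\qquad\|x_r\|_4\le C_3Le_r.\tag{5}$$

We choose $1\le C_1\le C_2\le C_3$ in this order, and then $\Gamma$ so large that $C_3h_0L^3\le c_0/4$. The bounds hold at $r=0$.

*Within a round.* Assume (5) at $r$. By Lemma 3, a sum of the $\eta\xi_j$ with fixed coefficients in $[-1,1]$ has norm at most $2\sigma h/\sqrt E\lesssim e/L$. By (2), $M=\max_j\|w_j\|_4$ satisfies

$$M\le CC_3Le+h(\zeta+LM).$$

Hence $M\lesssim C_3Le$, and $h\|G(w_j)\|_4\le h\zeta+hLM\lesssim e/L$. Any such sum of the $\eta g_j$ is therefore $O(e/L)$, with a constant independent of $C_1,C_2,C_3$.

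Now (3) gives $\|u_{r+1}\|_4\le(\beta C_1+C)e/L$. Since $e_{r+1}\ge\frac{1+\beta}2e_r$, the first bound of (5) propagates for large $C_1$. Fix $C_1$. Lemma 1 then gives

$$w_j=x_r-a_jd_r+O(e/L),\quad x_{r+1}=x_r+O(e/L),\quad d_{r+1}=-\theta d_r+O(e/L).\tag{6}$$

In particular, the bound on $d_1$ holds for large $C_2$.

*The average.* By (3) and (6), $x_{r+1}$ equals $x_r-h\nabla F(x_r)-\eta\sum_j\bar\xi_j$ up to an error of norm at most $h(LC_2+C)e$. The gradient step contracts by $1-h$. By Lemma 3, the noise sum has squared norm $O(\hat\sigma^2h^2/E)=O(hL^2e^2)$. Applying Lemma 3 again,

$$\|x_{r+1}\|_4\le\big((1-h)C_3+h(C_2+C)\big)Le\le C_3Le_{r+1},$$

provided $C_3\ge2(C_2+C)$.

*The deviations.* Assume (5) at $r$ and $r+1$, and write $x=x_r$, $d=d_r$. By (6), up to $O(e/L)$, the gradients are evaluated at $x-a_jd$ in round $r$ and at $x+\theta a_jd$ in round $r+1$. Define

$$V=\frac1E\sum_jb_j\Pi\big[G(x+\theta a_jd)-G(x-a_jd)\big].$$

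Apply (4) twice and use $h_r-h_{r+1}\le h^2$ to get

$$d_{r+2}=\theta^2d-hV-(1-\theta)\eta\sum_jb_j\Pi G(x-a_jd)+Y+O(he).$$

Here $Y$ collects the noise of the two rounds. It has mean zero given the history before round $r$, and $\|Y\|_4^2\lesssim\sigma^2h^2/E\le se^2$. The term containing $1-\theta$ is $O((1-\theta)e/L)$. Thus

$$d_{r+2}=\theta^2d-hV+Y+O(se).$$

We have $\|V\|\le2L\|d\|$. Strong monotonicity and $\Pi d=d$ give

$$\langle V,d\rangle\ge\frac1E\sum_ja_jb_j\|d\|^2\ge c_0\theta\|d\|^2.$$

Since $4hL^2\le c_0$ and $\theta\le1$,

$$\|\theta^2d-hV\|^2\le\big(\max\{\theta-2c_0h,0\}+c_0h\big)\|d\|^2\le(1-c_0s)\|d\|^2.$$

For $C_2\ge4C/c_0$, Lemma 3 now yields

$$\|d_{r+2}\|_4\le(1-c_0s/2)C_2e+Cse\le(1-c_0h/4)C_2e\le C_2e_{r+2}.$$

This closes the induction. ∎

## Appendix C: Proofs of the Lower Bounds

Fix an arbitrary schedule, and let $\mathcal E_1,\mathcal E_2$ now denote its worst-case errors. The assumption on $L$ gives $\eta_t\le(1-\beta)/12$.

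Let $\phi$ be either $|w|$ or the Huber function, which equals $w^2/2$ for $|w|\le1$ and $|w|-1/2$ otherwise. We use three scalar problems with $w_{\rm init}=-1$.

- **(I)** $F_k'(w)=3w+\phi(w)\pm(\delta w-1)$ with $\delta\in[0,1]$. Each sign is used on half of the devices, and there is no noise.
- **(II)** $F_k'(w)=3w+\phi(w)$, with independent uniform $\pm1$ noise.
- **(III)** $F_k'(w)=3w$, with the same noise.

All three have $w^*=0$ and satisfy Assumptions 1 to 3. Problem (III) and the Huber versions also satisfy Assumption 4. Using a jump in curvature to turn noise into bias is an idea from Woodworth et al. (2020a) and Glasgow et al. (2022).

Define weights backward from $W_T=B_T=1$ by

$$\lambda_t=\eta_t(W_{t+1}-\beta^2B_{t+1}),\qquad W_t=W_{t+1}-3\lambda_t,\qquad B_t=\beta B_{t+1}-3\lambda_t.$$

The next two lemmas are proved in Section C.3.

**Lemma 5 (Positive weights).** *We have $|B_t|\le W_t$ and $(1-\beta)\eta_tW_{t+1}\le\lambda_t\le2\eta_tW_{t+1}$. Moreover,*

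$$-\bar w_T=W_0+\sum_t\lambda_t(\bar g_t-3\bar w_t).$$

**Lemma 6 (Devices must move).** *In (I), take $n\ge3$ consecutive steps of one round with $\eta n\le2$. On every device, the average of $|w_t^k|$ over these steps is $\gtrsim\eta n$.*

### C.1 Proofs of Theorem 3 and Proposition 1

The upper bounds are Theorems 1 and 2. We prove the lower bounds term by term.

**Step 1: the term $1/NT$.** We have $W_0+3\sum_t\lambda_t=1$. In (III), Lemma 5 gives

$$\mathbb E\bar w_T^2=W_0^2+\frac1N\sum_t\lambda_t^2\ge W_0^2+\frac{(1-W_0)^2}{9NT}\gtrsim\frac1{NT}.$$

If $E\le2$, all other terms are $O(1/T^2)$ and we are done. From now on let $E\ge3$.

**Step 2: the terms $1/R^2$ in $\mathcal E_1$ and $1/R^4$ in $\mathcal E_2$.** This step holds for every $\theta$.

Let $\omega_r=W_{(r+1)E}$ for $-1\le r<R$. Then $(1-6h_r)\omega_r\le\omega_{r-1}\le\omega_r$ and $\omega_{R-1}=1$. For problem (I) or (II), define

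$$S_r=\frac1{EN}\sum_{j,k}\mathbb E|w_j^k|,\qquad J_r=\frac1N\sum_{j,k}\lambda_j\mathbb E\phi(w_j^k),\qquad J=W_0+\sum_rJ_r,$$

where $j$ runs over round $r$. In (II), and in (I) with $\delta=0$, Lemma 5 says that $-\mathbb E\bar w_T=J$. The error is then at least $J^2$.

Let $r_0$ be the last round with $h_r>1/12$, or $-1$ if there is none. Call the rounds $r>r_0$ *late*. In a late round $\lambda_j\gtrsim\eta\omega_r$, so Jensen's inequality gives

$$J_r\gtrsim\omega_rh_r\phi(S_r).\tag{7}$$

In (I), uniformly in $\delta$, we claim that

$$\omega_{r_0}\lesssim J,\qquad\text{and}\qquad h_r\lesssim S_r\ \text{ in late rounds}.\tag{8}$$

The second bound is Lemma 6 with $n=E$. The first is immediate if $r_0=-1$. Otherwise, take the last $n=\min\{E,\lceil1/\eta\rceil\}$ steps of round $r_0$. There $1/12<\eta n\le2$ and $\lambda_t\gtrsim\eta\omega_{r_0}(1-6\eta)^n\gtrsim\eta\omega_{r_0}$. Lemma 6 and Jensen's inequality give $J_{r_0}\gtrsim\omega_{r_0}$.

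If $\omega_{r_0}\ge1/2$, the error is $\gtrsim1$ and all the claimed bounds on $\mathcal E_1,\mathcal E_2$ hold. So assume otherwise, and let $\mathcal I$ be the final segment of late rounds with $\omega_r\ge1/2$. In late rounds $c\,h_r\omega_r\le\omega_r-\omega_{r-1}\le6h_r$. Hence

$$\frac1{12}\le\sum_{r\in\mathcal I}h_r\lesssim1.\tag{9}$$

Apply (7) and (8) to (I) with $\delta=0$, once for each choice of $\phi$:

$$\sum_{r\in\mathcal I}h_r^2\lesssim\sqrt{\mathcal E_1},\qquad\sum_{r\in\mathcal I}h_r^3\lesssim\sqrt{\mathcal E_2}.\tag{10}$$

Hölder's inequality and (9) give $\mathcal E_1\gtrsim R^{-2}$ and $\mathcal E_2\gtrsim R^{-4}$.

**Step 3: the term $(1-2\beta)^2/R^2$.** This term is $O(1/T^2)$ when $|1-2\beta|\lesssim1/E$. That includes all stable $\beta\ge1/2$, since then $2\beta-1\le\beta^E\lesssim1/E$. For $\beta<1/2$ we have $1-\theta\ge1-2\beta$. It therefore suffices to prove $\mathcal E_2\gtrsim(1-\theta)^2/R^2$ when $(1-\theta)E$ exceeds a large constant.

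Use the Huber version of (I). Devices with the same sign have the same iterates, so we identify each deviation vector with its entry on a "$+$" device. With $y_t=\Pi w_t$, Lemma 5 becomes

$$-\bar w_T=J+\delta\sum_t\lambda_ty_t.\tag{11}$$

All constants below are independent of $\delta$. Since $|w|\le\phi(w)+1/2$, the rounds up to $r_0$ contribute $O(J+\omega_{r_0})=O(J)$ to the sum.

Fix a late round, and put $d=d_r$, $d'=d_{r+1}$ and $\ell=\ell_r=\theta|d|+h$. We have $\Pi g_j=-1+O(N^{-1}\sum_k|w_j^k|)$, so Lemma 1 gives

$$y_j=-a_jd+\eta j+O(\eta+hS),\qquad d'=-\theta d+h+O(\eta+hS).\tag{12}$$

The average of $|y_j|$ is at most $S$, and the average of $a_j$ is $\gtrsim\theta$. Together with (8), this shows $\ell\lesssim S$.

The backward recursion gives $|W_{j+1}-\omega_r|\le6h\omega_r$ and $|B_{j+1}|\lesssim\omega_r(\beta^{E-1-j}+\eta)$. Consequently,

$$\sum_j|\lambda_j-\eta\omega_r|\lesssim\omega_rh(h+1/E).\tag{13}$$

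Define the energy $\psi(x)=\min\{x^2,1\}/2$, and its loss under reflection $\Psi(x)=\psi(x)-\psi(\theta x)\ge0$. Call a late round *quiet* if $S\le c_1$, for a small constant $c_1$.

In a quiet round, (12) and the largeness of $E$ give

$$|y_j|\lesssim\ell,\qquad\max\{\theta|d|,|d'|\}\le\tfrac12,\qquad h\le2(\theta|d|+|d'|).$$

Then $\Psi(d)\ge(1-\theta)\theta^2d^2/2$ and $\Psi(d')\ge(1-\theta)d'^2/2$, so

$$(1-\theta)\ell^2\lesssim\Psi(d)+\Psi(d').\tag{14}$$

By (12) and $\theta-a_j\lesssim\theta\beta^j$, both $\eta\sum_jy_j$ and $\psi(d')-\psi(\theta d)$ equal

$$-\theta dh+h^2/2+O(\ell^2/E+hS^2).$$

Using (7) and (13), we obtain

$$\sum_j\lambda_jy_j=\omega_r\big[\psi(d')-\psi(\theta d)\big]+O(\omega_r\ell^2/E)+O(J_r).\tag{15}$$

In a late round that is not quiet, each of $\sum_j\lambda_j|y_j|$, $\omega_r|\psi(d')-\psi(\theta d)|$ and $\omega_rh^2$ is $O(\omega_rhS)=O(J_r)$. There (15) holds without the $\ell^2/E$ term.

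In every late round, $(\omega_r-\omega_{r-1})\psi(\theta d)\lesssim\omega_rh\min\{S^2,1\}\lesssim J_r$. We may thus replace $\omega_r\psi(\theta d)$ by $\omega_{r-1}\psi(\theta d)$ in (15). Sum over late rounds and bound the boundary term by $\omega_{r_0}\lesssim J$:

$$\sum_t\lambda_ty_t\ge\sum_{r=r_0+1}^{R}\omega_{r-1}\Psi(d_r)-\frac CE\sum_{r\text{ quiet}}\omega_r\ell_r^2-CJ.$$

Since $\omega_{r-1}\ge\omega_r/2$ in late rounds and $(1-\theta)E$ is large, (14) lets the first sum absorb the second. Adding the rounds that are not quiet costs $O(J)$. Therefore

$$\sum_t\lambda_ty_t\ge c(1-\theta)\sum_{r\in\mathcal I}h_r^2-CJ.$$

Choose $\delta=\min\{1,1/C\}$. Then (9) and (11) give $-\bar w_T\gtrsim(1-\theta)/R$.

**Step 4: the last term of $\mathcal E_1$.** In (II), define

$$\Delta_r=v_{rE}^1-v_{rE}^2,\qquad M_r=\mathbb E|\Delta_r|,\qquad U_r=\frac1E\sum_j\mathbb E|w_j^1-w_j^2|\le2S_r.$$

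By (4),

$$\Delta_{r+1}=-\theta\Delta_r+Y_r+Z_r,\qquad Y_r=-\eta\sum_jb_j(\xi_j^1-\xi_j^2),\qquad\mathbb E|Z_r|\le4h_rU_r.\tag{16}$$

By (2), $\mathbb E|w_j^1-w_j^2+a_j\Delta_r|\le4h_rU_r+Ch_r/\sqrt E$. Thus in late rounds, for every $\theta$,

$$U_r\lesssim\theta M_r+h_r/\sqrt E,\qquad\theta M_r\lesssim S_r+h_r/\sqrt E.\tag{17}$$

If $\theta<1/2$, the desired term is at most $2/R^2$. So let $1/2\le\theta\le1$ and take $\phi(w)=|w|$. Unroll (16) from $r_1=\min\mathcal I$ to some $r\in\mathcal I$. By (7), the $Z$ terms contribute $O(J)$ in expected absolute value. The $Y$ terms form a sum of independent signs, independent of $\Delta_{r_1}$, with variance of order

$$V_r=\frac1E\sum_{r_1\le i<r}\theta^{2(r-1-i)}h_i^2.$$

Symmetry and Khintchine's inequality give $M_r\ge c\sqrt{V_r}-CJ$. By (17),

$$\sqrt{V_{r+1}}\le\sqrt{V_r}+h_r\lesssim S_r+h_r+J.$$

Multiply by $h_r$ and sum. Then (7), (9) and (10) give $\sum_{r\in\mathcal I}h_r\sqrt{V_{r+1}}\lesssim\sqrt{\mathcal E_1}$.

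Let $n=\lfloor\min\{R,1/(1-\theta)\}\rfloor$, so that $\theta^n\ge1/4$. Split $\mathcal I$ into at most $2R/n$ blocks of at most $n$ consecutive rounds. By Cauchy–Schwarz, $\sqrt{V_{r+1}}\gtrsim(nE)^{-1/2}\sum_ih_i$, where $i\le r$ ranges over the block containing $r$. Hence

$$\sqrt{\mathcal E_1}\gtrsim\frac1{\sqrt{nE}}\sum_{\text{blocks}}\Big(\sum_{r\in\text{block}}h_r\Big)^2\gtrsim\sqrt{\frac n{RT}}\gtrsim\frac1{\sqrt{T(1+(1-\theta)R)}}.$$

This proves Theorem 3. ∎

*Proof of Proposition 1.* Let $d_r$ denote the deviation of $v$ just before it is averaged. Each round now starts with $w-v=u_r$, so Lemma 1 holds with $a_j$ and $\theta$ replaced by zero. Lemmas 5 and 6 are unchanged. Steps 1 to 3 with $\theta=0$ give the claim when $E$ exceeds a large constant. For smaller $E$, we have $1/R^2\lesssim1/T^2$, and Step 1 suffices. ∎

### C.2 Proof of Theorem 4

Here $E\ge3$, and constants may depend on $\beta$. Since $\theta$ increases with $E$, the gap $\theta-1$ is bounded below in terms of $\beta$ alone.

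Use the Huber version of (II). The variable $Y_r$ is symmetric and independent of $\Delta_r$. Jensen's and Khintchine's inequalities give

$$\mathbb E|-\theta\Delta_r+Y_r|\ge\max\{\theta M_r,\ ch_r/\sqrt E\}.$$

By (16) and (17), $\mathbb E|Z_r|$ is at most $Ch_r$ times this maximum. So there are $h_*>0$ and $\vartheta>1$, depending only on $\beta$, such that in late rounds with $h_r\le h_*$,

$$M_{r+1}\ge\max\{\vartheta M_r,\ c'h_r/\sqrt E\}.\tag{18}$$

After decreasing $h_*$, (17) also gives $S_r\gtrsim M_r$ in such a round whenever $M_r\ge1$.

(a) We may assume that $\epsilon=\sqrt{\mathcal E_2}$ is below a small constant. Then (9) holds, and (10) gives $h_r\le h_*$ throughout $\mathcal I$.

Let $r_2$ be the first round in $\mathcal I$ with $M_r\ge1$, or $R$ if there is none. By (18), $M_r\ge1$ in all later rounds. Thus (7) gives $\sum_{r\ge r_2}h_r\le C\epsilon\le1/48$.

For $i\in\mathcal I$ with $i\le r_2-2$, (18) gives

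$$1>M_{r_2-1}\ge c'\vartheta^{r_2-2-i}h_i/\sqrt E.$$

Hence, for some $n=O(\log E)$, the $h_i$ with $i\in\mathcal I$ and $i<r_2-n$ sum to at most $1/48$. At most $n$ rounds of $\mathcal I$ remain, and by (9) their $h_r$ sum to at least $1/24$. Now (10) and Hölder's inequality give $\epsilon\gtrsim n^{-2}$.

(b) Eventually $0<h_r\le\min\{h_*,1/12\}$, so (18) makes $M_r$ grow exponentially. Applying (7) to the last round gives

$$|\mathbb E\bar w_{RE}|=J\gtrsim h_{R-1}\phi(S_{R-1})\gtrsim h_{R-1}M_{R-1}$$

for large $R$. The right side grows exponentially because $\log(1/h_r)=o(r)$. ∎

### C.3 Deferred Proofs of Key Lemmas

*Proof of Lemma 5.* Suppose that $|B_{t+1}|\le W_{t+1}$. The bounds on $\lambda_t$ follow at once. Moreover,

$$W_t-B_t=W_{t+1}-\beta B_{t+1}\ge0,\qquad W_t+B_t\ge(1-\beta-12\eta_t)W_{t+1}\ge0,$$

which completes the backward induction.

Put $\chi_t=\bar w_t+\rho(\bar w_t-\bar v_t)$. Averaging (1) over devices gives

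$$\chi_{t+1}=\chi_t-\eta_t\bar g_t,\qquad\bar w_{t+1}=\beta\bar w_t+(1-\beta)\chi_t-(1-\beta^2)\eta_t\bar g_t.$$

Therefore $\Lambda_t=(W_t-B_t)\chi_t+B_t\bar w_t$ satisfies $\Lambda_{t+1}=\Lambda_t-\lambda_t(\bar g_t-3\bar w_t)$. Finally, $\Lambda_0=-W_0$ and $\Lambda_T=\bar w_T$. ∎

*Proof of Lemma 6.* Fix a device and number the steps $0,\dots,n-1$. For $1\le j\le n-2$, (1) gives

$$(w_{j+1}-w_j)-\beta(w_j-w_{j-1})=-\alpha\big((1+\beta)g_j-\beta g_{j-1}\big)=\pm\alpha+O\big(\alpha(|w_j|+|w_{j-1}|)\big),$$

with a sign that does not depend on $j$. Multiply by $j(n-1-j)/n^2$ and sum by parts. These weights vanish at both ends, have increments of size at most $1/n$, and sum to at least $n/27$. We obtain

$$\alpha n\lesssim(1+\alpha n)\,\frac1n\sum_j|w_j|.$$

The claim follows because $\alpha n=(1-\beta)\eta n\le2$. ∎
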